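# Is $1/N$ Hard to Beat Even When the Data Suffice? A Planted Clique Barrier in Markets with Hidden Industries

Claude

*Autonomous unpublished manuscript*

Current version: January 2027

**Abstract**

We ask whether the $1/N$ rule can be hard to beat even when the data reveal how to beat it. We study large Gaussian one-factor markets with known betas and finitely many alpha values, in which most mispriced assets share their alphas within small, weakly correlated and unlabeled industries. First, in suitable markets of this kind, an exhaustive search reaches the maximal Sharpe ratio with $N^{1/2+\epsilon}$ observations. Second, assuming the planted clique conjecture and a sample too short to detect individual residual correlations, we find the exact limiting Sharpe ratio of the best polynomial-time rule. It is that of the $1/N$ combined with a sort on estimated alphas. In the markets above, polynomial-time rules then need order $N$ observations to beat the $1/N$ by any fixed margin. Third, with no conjecture, we prove the same bound for the averaged Sharpe ratio of rules that use the demeaned data through low-degree polynomials.

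*JEL Classification:* C58, C63, G11, G14

*Keywords:* portfolio choice; estimation risk; naïve diversification; limits to arbitrage; computational complexity.

## 1. Introduction

The portfolio theory of Markowitz (1952) has to be applied with estimated inputs, and DeMiguel, Garlappi and Uppal (2009) find that the resulting rules seldom improve on equal weights. Kan and Zhou (2007), Tu and Zhou (2011) and Ao, Li and Zheng (2019), among others, design rules that reduce estimation risk. Yuan and Zhou (2022) explain why the $1/N$ remains a hard benchmark. The usual rules are biased when the number of assets $N$ is comparable to the sample size $T$, while the $1/N$ is asymptotically optimal under exact one-factor pricing with diversifiable risks. When there are pricing errors and $N>T$, they beat it by trading assets whose alphas have $t$-statistics beyond about $\sqrt{2\log N}$, and they suggest that this requirement can be much relaxed.

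Their analysis concerns particular rules, and it leaves open whether a more ingenious rule could do far better. Da, Nagel and Xiu (2024) derive a statistical limit on the gains from estimated alphas. When alphas and residuals are independent across assets, the best one can do is to shrink each estimated alpha to its posterior mean. But mispricing that has a common source also leaves a trace in residual correlations, as MacKinlay and Pástor (2000) emphasize. One may therefore hope that a flexible learning method will find the trace and overcome the limit.

In this paper, we show that the information can be present in full and yet be out of reach. We use a Gaussian one-factor market with known betas and finitely many alpha values. All but a vanishing fraction of the mispriced assets belong to small hidden industries, whose members share an alpha and a weak common shock. We obtain three results.

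First, an investor with unlimited computing power can attain the maximal Sharpe ratio with little data. She searches for the most volatile equal-weighted baskets of residuals and then estimates one alpha per basket. For any $\epsilon>0$, there are markets in which $N^{1/2+\epsilon}$ observations suffice, even though each asset's own alpha estimate is then almost pure noise.

Second, we determine exactly what polynomial-time rules can earn. This is our main result. Suppose that the planted clique conjecture holds and that the sample is too short to detect individual residual correlations. Then no polynomial-time rule improves asymptotically on the $1/N$ combined with a sort on estimated alphas. The result covers shrinkage methods, convex programs and any machine learning method trained in polynomial time. In suitable markets, two obstacles met by Yuan and Zhou (2022) are therefore computational: the bias from estimating means, and the need for extreme alphas. Both bind for every polynomial-time rule, and exhaustive search removes both. We also locate, up to factors $N^{o(1)}$, the sample sizes at which each kind of investor starts to beat the $1/N$.

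Third, we prove a version of the bound that needs no conjecture. It applies to the averaged Sharpe ratio of rules that depend arbitrarily on the estimated alphas and polynomially on the demeaned data. The degree may grow as a small power of $N$.

Computational limits in finance are studied by Arora, Barak, Brunnermeier and Ge (2011) for derivatives, and by Hasanhodzic, Lo and Viola (2011) and Maymin (2011) for patterns in price histories. Here returns are iid normal given the market, and the portfolio problem is trivial once the parameters are known. Bunea, Giraud, Luo, Royer and Verzelen (2020) study the recovery of groups of correlated variables, and our search is a variant of their clustering criterion. Berthet and Rigollet (2013) connect planted cliques to covariance problems. Hardness of recovering the industries would not by itself bound a Sharpe ratio, because a rule can profit without identifying any industry. We need, and prove, that the rest of the cross section is of no use to a polynomial-time rule in predicting an asset's alpha.

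The scope of the paper is limited in several ways. The statement about all polynomial-time rules is conditional on a standard but unproved conjecture. The results are asymptotic, and our industry shocks are too weak to affect portfolio risk. We do not claim that any actual market lies in the hard range.

Section 2 presents the market and the sort. Section 3 studies unlimited computation, and Section 4 gives the computational limit. Section 5 offers closing remarks. The proofs are collected in the appendix.

## 2. A market with hidden industries

Let the excess returns on $N$ risky assets be

$$R_{it}=\alpha_i+\beta_if_t+\varepsilon_{it},\qquad t=1,\dots,T, \tag{1}$$

where the index return $f_t$ is iid $N(s,1)$ with $s>0$. The betas are bounded, and their average $\bar\beta$ has a positive limit. The investor observes the index and knows the betas, so she observes $X_t=R_t-\beta f_t$. Our negative results remain true if she does not.

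About $k$ assets are mispriced, and an industry has about $m$ members. Put

$$J=\left\lfloor \Big(1-\frac1{\log N}\Big)\frac km\right\rfloor,\qquad k_0=k-Jm,\qquad \pi=\frac kN .$$

Let $F$ be a fixed distribution with finite support, mean zero and variance $\Delta>0$, and draw $A_1,\dots,A_J$ iid from $F$. We set $\alpha_i=\xi_i/\sqrt k$, where each asset is independently assigned one of the following types.

- With probability $m/N$ for each $j\le J$, it is a *member* of industry $j$, with $\xi_i=A_j$ and $\varepsilon_{it}=\sqrt\rho\,g_{jt}+z_{it}$.
- With probability $k_0/N$, it is *stand-alone*, with $\xi_i$ a fresh draw from $F$ and $\varepsilon_{it}=z_{it}$.
- With probability $1-\pi$, it is *correctly priced*, with $\xi_i=0$ and $\varepsilon_{it}=z_{it}$.

Here $\rho>0$, the $g_{jt}$ and $z_{it}$ are standard normal, and all sources of randomness are independent.

The quantities $T,k,m,\rho$ depend on $N$, and limits are taken as $N\to\infty$. We write $a\ll b$ if $a\le N^{-\epsilon}b$ for some fixed $\epsilon>0$ and all large $N$. Throughout, we assume

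$$1\ll m,\qquad m^2\ll k\le N,\qquad \rho m\ll1,\qquad 2\le T\le N^{O(1)} . \tag{2}$$

Let $S_j$ be the set of members of industry $j$. Given the types and alphas, returns are iid normal with

$$\mu=\alpha+s\beta,\qquad \Sigma=\beta\beta^\top+\Omega,\qquad \Omega=I+\rho\sum_j1_{S_j}1_{S_j}^\top .$$

By (2), $\|\Omega-I\|\to0$ in probability, so residual risks are diversifiable in a strong sense.

A *rule* is a possibly randomized function $w$ of the data. It may use $k,m,\rho,F,s$ and $\beta$, but not the realized types or alphas. Its out-of-sample Sharpe ratio is $SR_w=w^\top\mu/\sqrt{w^\top\Sigma w}$, with $0/0=0$. The maximal Sharpe ratio is $SR=\sqrt{\mu^\top\Sigma^{-1}\mu}$. Probabilities refer to the draw of both the market and the sample.

The rules that we construct add a beta-neutral version of an overlay $v$ to the $1/N$:

$$w(v)=\frac{s}{\bar\beta}\,\frac{1_N}{N}+v-\frac{\beta^\top v}{\|\beta\|^2}\,\beta . \tag{3}$$

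The simplest overlay ignores industries. Let $\hat\alpha$ be the sample mean of $X_t$, let $y_i=\sqrt T\hat\alpha_i$, and let $\tau=\sqrt{T/k}$. Consider the *reference law* under which $\xi\sim(1-\pi)\delta_0+\pi F$ and $y=\tau\xi+z$, with $z$ an independent standard normal. Under this law, define

$$\psi(y)=E[\xi\mid y],\qquad \Lambda=\frac{E[\psi(y)^2]}{\pi}. \tag{4}$$

The number $\Lambda\in[0,\Delta]$ depends only on $F$, $k/N$ and $T/k$. Set $\tilde\alpha_i=\psi(y_i)/\sqrt k$. As $\psi$ is increasing, we call $w(\tilde\alpha)$ the *alpha sort*. It is the posterior-mean strategy of Da, Nagel and Xiu (2024), and $\Lambda$ is their limit on the squared Sharpe ratio of arbitrage among independent assets.

**Proposition 1:** *Under (2),*

$$SR_{1/N}=s+o_p(1),\qquad SR=\sqrt{s^2+\Delta}+o_p(1),\qquad SR_{w(\tilde\alpha)}=\sqrt{s^2+\Lambda}+o_p(1).$$

*Moreover, $\Lambda\ge\Delta^2/(\Delta+N/T)$, $\Lambda=O(T/k)$, and $\Lambda\to\Delta$ if $T/(k\log N)\to\infty$.*

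The $1/N$ is thus inefficient by a fixed margin, and the sort needs at least order $k$ observations to recover a fixed part of it.

## 3. Beating the $1/N$ with unlimited computation

A basket drawn from a single industry is slightly more volatile than a mixed basket. Let $\hat\Omega$ be the sample covariance matrix of $X_t$, and let $u=\lfloor m-m^{2/3}\rfloor$. Choose disjoint sets $U_1,\dots,U_J$ of $u$ assets each to maximize

$$\sum_{j=1}^J1_{U_j}^\top\hat\Omega\,1_{U_j}. \tag{5}$$

Let $\Pi$ be the orthogonal projection on the span of the $1_{U_j}$. The *search rule* is $w(\Pi\hat\alpha)$. It holds each basket in proportion to the basket's average estimated alpha.

**Proposition 2:** *Assume (2) and $Tm/k\to\infty$.*

*(a) If $T\rho^2m/\log N\to\infty$, the search rule has Sharpe ratio $SR+o_p(1)$.*

*(b) If $T\rho^2/\log N\to\infty$, a polynomial-time rule has Sharpe ratio $SR+o_p(1)$.*

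The two conditions differ by the factor $m$. In (b), individual correlations are significant, and they reveal the industries directly. In (a), they can all be far below their standard errors, and the industries appear only when whole baskets are examined. The number of baskets, however, is larger than any power of $N$.

## 4. Optimality of the alpha sort

Take a random graph on $n$ vertices, with each edge present independently with probability $1/2$. Choose $\kappa$ vertices uniformly at random and add all edges among them. The problem of finding this clique goes back to Jerrum (1992) and Kučera (1995).

**Planted clique conjecture:** *Let $0<\gamma<1/2$ and $\kappa=\lfloor n^\gamma\rfloor$. No randomized polynomial-time algorithm finds a clique of size $\kappa$ in this graph with probability at least $1/2$ for infinitely many $n$.*

As is customary in reductions to Gaussian problems, algorithms may compute with real numbers and draw uniform and normal variables. We take $T,k,m,\rho,\beta$ to be computable from $N$ in time polynomial in $N$.

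**Proposition 3:** *Assume (2), $T\rho^2\ll1$ and the planted clique conjecture. Then every polynomial-time rule $w$ satisfies*

$$\frac{w^\top(\alpha-\tilde\alpha)}{\|w\|}\longrightarrow0\quad\text{in probability.} \tag{6}$$

*Consequently,*

$$SR_w\le\sqrt{s^2+\Lambda}+o_p(1), \tag{7}$$

*and the alpha sort attains this bound.*

Equation (6) says that, however a polynomial-time rule uses the data, it earns the alpha that the sort predicts for its holdings. For such rules the market behaves as if its alphas were $\tilde\alpha$. This holds whatever objective the rule pursues and whatever constraints it obeys. It holds even when Proposition 2(a) shows that the same data determine $\alpha$ almost perfectly.

The proof changes one asset at a time. We compare a market in which asset $i$ belongs to an industry with one in which it has the same alpha but lacks the industry shock. An algorithm that could tell these apart, even when shown all the true alphas, could find a planted clique. So a member cannot be treated differently from a stand-alone asset, about whose alpha the other assets say nothing.

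For a broad class of rules, the conjecture is unnecessary. Say that a rule has *degree $D$* if each weight is a polynomial of degree at most $D$ in the entries of $X_1-\hat\alpha,\dots,X_T-\hat\alpha$. The coefficients may be arbitrary functions of $\hat\alpha$ and the index returns. The sort has degree zero, and applying a matrix polynomial of degree $d$ in $\hat\Omega$ to any function of $\hat\alpha$ gives degree $2d$. Define the averaged Sharpe ratio by $\overline{SR}_w=E[w^\top\mu]/\sqrt{E[w^\top\Sigma w]}$.

**Proposition 4:** *Assume (2) and $(D+1)^{12}T\rho^2\ll1$. Uniformly over rules of degree $D$ with $0<E\|w\|^2<\infty$,*

$$\big|E[w^\top(\alpha-\tilde\alpha)]\big|\ll\sqrt{E\|w\|^2},\qquad \overline{SR}_w\le\sqrt{s^2+\Lambda}+o(1).$$

*The alpha sort attains the second bound.*

We can now compare the data requirements of the two kinds of investors. Let

$$T_{\rm all}=\min\Big\{k,\ \max\Big(\frac km,\frac1{\rho^2m}\Big)\Big\},\qquad T_{\rm poly}=\min\Big\{k,\ \max\Big(\frac km,\frac1{\rho^2}\Big)\Big\}.$$

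**Proposition 5:** *Assume (2).*

*(a) If $T\ll T_{\rm all}$, every rule has $SR_w\le SR_{1/N}+o_p(1)$. If $T\gg T_{\rm all}$, some rule has $SR_w=SR+o_p(1)$.*

*(b) If $T\ll T_{\rm poly}$ and the planted clique conjecture holds, every polynomial-time rule has $SR_w\le SR_{1/N}+o_p(1)$. If $T\gg T_{\rm poly}$, some polynomial-time rule has $SR_w=SR+o_p(1)$.*

For an example, fix $0<\epsilon<1/8$ and take

$$m=\lfloor k^{1/2-\epsilon}\rfloor,\qquad \rho=k^{-1/2-\epsilon}. \tag{8}$$

Then $T_{\rm all}\sim k^{1/2+3\epsilon}$, while $T_{\rm poly}=k$. For small $\epsilon$, limited computation nearly squares the required sample. We use (8) to revisit the two settings of Yuan and Zhou (2022).

### 4.1. Case 1: $N$ proportional to $T$

**Corollary 1:** *Assume (8), $k=N$, $N/T\to\eta\in(0,\infty)$ and the planted clique conjecture. The largest limiting gain in squared Sharpe ratio over the $1/N$ among polynomial-time rules is*

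$$\Lambda_F(\eta)=E\Big[\big(E[\xi\mid\xi+\sqrt\eta\,z]\big)^2\Big]<\Delta,\qquad \xi\sim F.$$

*Its infimum over the admissible $F$ with variance $\Delta$ is $\Delta^2/(\Delta+\eta)$. The search rule gains the full amount $\Delta$, for every $\eta$.*

For $\eta<1$, the limiting squared Sharpe ratio of the plug-in rule is $(1-\eta)SR^4/(SR^2+\eta)$ (Ao, Li and Zheng, 2019; Yuan and Zhou, 2022, Corollary 3). The factor $1-\eta$ comes from inverting the sample covariance matrix. The remaining expression comes from estimating means. In our market it reappears, with $\Delta$ in place of $SR^2$, as the best gain that polynomial-time rules can guarantee across alpha distributions.

### 4.2. Case 2: $N$ much larger than $T$

Suppose that mispricing is rare and that $F$ is uniform on $\pm\sqrt\Delta$. The $t$-statistic of a mispriced asset is then centered at $\pm t_*$, where $t_*=\sqrt{T\Delta/k}$.

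**Corollary 2:** *Assume (8) with this $F$ and $k=\lfloor N^b\rfloor$, $0<b<1$. Fix $0<\delta<1$.*

*(a) If $t_*\ge(1+\delta)\sqrt{2\log(N/k)}$, the Sharpe ratio $SR+o_p(1)$ is attained by (3) with an equal-weighted long-short overlay of the assets with $|y_i|>\sqrt{2\log(N/k)}$.*

*(b) If $t_*\le(1-\delta)\sqrt{2\log(N/k)}$ and the planted clique conjecture holds, every polynomial-time rule has $SR_w\le SR_{1/N}+o_p(1)$.*

*(c) The search rule attains $SR+o_p(1)$ whenever $T\ge k^{1/2+4\epsilon}$, a range in which $t_*$ can tend to zero.*

For these markets, this determines how far the extreme-alpha requirement can be relaxed. In polynomial time, $\sqrt{2\log N}$ can be lowered to $\sqrt{2\log(N/k)}$ and, under the conjecture, no further. With unlimited computation, the alphas need not be individually detectable at all.

## 5. Conclusion

The failure of optimized portfolios to beat the $1/N$ is usually attributed to short samples or to the near efficiency of the $1/N$. In Gaussian one-factor markets with small and weak hidden industries, we find a third cause. The $1/N$ can be inefficient by a fixed margin and the sample can identify a nearly efficient portfolio, while under the planted clique conjecture no polynomial-time rule gains anything. Whenever the sample is polynomially too short to detect individual correlations, the best such rule is asymptotically a sort on alphas.

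This suggests a role for investment theory. In the hard range, a correct industry classification adds nothing to the Sharpe ratio that the returns already make attainable in principle. Yet it lets a computationally limited investor reach the efficient frontier. Finding the exact limit when industry shocks are strong enough to affect risk remains open.

## A Proofs

Let $M$ bound the support of $F$, and let $C$ denote constants that do not depend on $N$. Put $G_j=T^{-1/2}\sum_tg_{jt}$, so that a member of industry $j$ has $y_i=\tau A_j+\sqrt\rho\,G_j+z_i$ with $z_i$ standard normal. Note that $k/\log N\le k_0=o(k)$. All arguments remain valid along subsequences of $N$.

By Chernoff's bound, the event

$$\max_j\big||S_j|-m\big|\le m^{2/3} \tag{A.1}$$

fails with probability smaller than any power of $1/N$. On this event, $\|\Omega-I\|\le2\rho m\to0$. Since $\Omega\succeq I$ always, the Cauchy–Schwarz inequality gives

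$$SR_w^2\le\frac{(s\,w^\top\beta+w^\top\alpha)^2}{(w^\top\beta)^2+\|w\|^2}\le s^2+\frac{(w^\top\alpha)^2}{\|w\|^2}. \tag{A.2}$$

If $A\sim F$ and $y=\sqrt r A+z$, the mutual information $I(A;y)$ is at most $r\Delta/2$. Since $EA=0$, Pinsker's inequality yields

$$E\big[(E[A\mid y])^2\big]\le2M^2I(A;y)\le M^2\Delta r . \tag{A.3}$$

**Proof of Proposition 1:** Let $V(\xi,y)$ be any of $\xi,\ \psi(y),\ \xi^2,\ \psi(y)^2,\ \xi\psi(y)$, and let $\bar V$ be its mean under the reference law. Each $V$ is bounded. Its second moment is at most $C\pi$ under the reference law, and also under the true law, which differs only for members.

Given $(A_j,G_j)_{j\le J}$, the pairs $(\xi_i,y_i)$ are iid. Hence the expected conditional variance of $k^{-1}\sum_iV(\xi_i,y_i)$ is $O(1/k)$. Its conditional mean is $\bar V/\pi+(m/k)\sum_j\phi_j$, where

$$\phi_j=E\big[V(A_j,\tau A_j+\sqrt\rho\,G_j+z)\mid A_j,G_j\big]-E\big[V(A_1,\tau A_1+z)\big].$$

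The $\phi_j$ are iid and bounded. Their mean is $O(\rho)$, because $N(0,1+\rho)$ and $N(0,1)$ are within $\rho$ in total variation. Thus $k^{-1}\sum_iV(\xi_i,y_i)-\bar V/\pi\to0$ in $L^2$. In particular, in $L^2$,

$$\|\alpha\|^2-\Delta\to0,\qquad\|\tilde\alpha\|^2-\Lambda\to0,\qquad\tilde\alpha^\top\alpha-\Lambda\to0 . \tag{A.4}$$

Let $v$ be $\alpha$ or $\tilde\alpha$. By exchangeability, one eigenvalue of $E[vv^\top]$ is $E(1_N^\top v)^2/N$, and the others are at most $2M^2/k$. The first tends to zero by the cases $V=\xi$ and $V=\psi$, for which $\bar V=0$. Therefore $E(\beta^\top v)^2/\|\beta\|^2\to0$, and $E\|w(v)-v\|^2\to0$. The same is true of $v=0$. Since $w(v)^\top\beta=s$, in all three cases

$$w(v)^\top\mu=s^2+v^\top\alpha+o_p(1),\qquad w(v)^\top\Sigma w(v)=s^2+\|v\|^2+o_p(1). \tag{A.5}$$

The errors also vanish in $L^1$, because all quantities are bounded by a power of $N$ when (A.1) fails. Equations (A.2), (A.4) and (A.5) give the three Sharpe ratios. They also show that

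$$\|v-\alpha\|=o_p(1)\quad\text{implies}\quad SR_{w(v)}=SR+o_p(1), \tag{A.6}$$

since $\|w(v)-w(\alpha)\|\le\|v-\alpha\|$.

Comparing $\psi$ with the best linear predictor gives $E\psi^2\ge\tau^2\pi^2\Delta^2/(1+\tau^2\pi\Delta)$, which is the lower bound on $\Lambda$. Revealing whether the asset is correctly priced can only raise the second moment of the posterior mean, so (A.3) gives $\Lambda\le M^2\Delta T/k$. Finally, rounding $y/\tau$ to the nearest possible value of $\xi$ errs with probability at most $2e^{-\tau^2/C}$. So $\Delta-\Lambda=E(\xi-\psi)^2/\pi\le CNe^{-\tau^2/C}$, which vanishes if $\tau^2/\log N\to\infty$. □

**Proof of Proposition 2:** Condition on a market satisfying (A.1).

(a) For a set $U$ of size $u$, let $H(U)=\sum_j(|U\cap S_j|/u)^2\le1$. Then $1_U^\top\hat\Omega1_U/u$ is distributed as $(1+\rho uH(U))\chi^2_{T-1}/(T-1)$. The hypothesis gives $m\log N/T=o(\rho^2m^2)=o(1)$. The chi-square tail bound and a union bound over at most $N^u$ sets show that, with probability tending to one,

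$$\max_U\Big|\frac{1_U^\top\hat\Omega1_U}{u}-1-\rho uH(U)\Big|\le C\sqrt{\frac{m\log N}T}=o(\rho u).$$

Choosing $U_j\subset S_j$ is feasible in (5) and gives $H(U_j)=1$. Hence the maximizer has $J^{-1}\sum_jH(U_j)\ge1-o(1)$.

The largest share of a basket $U$ held by one industry is at least $H(U)$. So all but $o(k)$ of the $Ju=(1-o(1))k$ selected assets belong to the leading industry of their basket. Also, the members and stand-alone assets together number $(1+o_p(1))k$. It follows that $\alpha$ differs from a vector in the span of the $1_{U_j}$ in only $o_p(k)$ coordinates, each by at most $2M/\sqrt k$. Thus $\|\alpha-\Pi\alpha\|=o_p(1)$.

Given the market, $\hat\alpha$ and $\hat\Omega$ are independent, so

$$E\big[\|\Pi(\hat\alpha-\alpha)\|^2\mid\hat\Omega\big]=\mathrm{tr}(\Pi\Omega)/T\le2J/T\to0.$$

Now apply (A.6).

(b) By Bernstein's inequality, all entries of $\hat\Omega-\Omega$ are uniformly $O_p(\sqrt{\log N/T})=o_p(\rho)$. Join distinct assets whose sample covariance exceeds $\rho/2$. With probability tending to one, the connected components with more than one asset are exactly the industries. Use them as the baskets and conclude as in (a). □

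**A one-asset identity.** Fix an asset $i$, and let $e_i=\xi_i-\psi(y_i)$, so that $|e_i|\le2M$. Consider four laws of $(X,\xi)$, where $X=(X_1,\dots,X_T)$.

- $P^1$ conditions on $i\in S_1$.
- $P^0$ is obtained from $P^1$ by deleting the term $\sqrt\rho\,g_{1t}$ from asset $i$ only.
- $P^s$ conditions on $i$ being stand-alone.
- $P^c$ conditions on $i$ being correctly priced.

By symmetry among industries, the true law is

$$P=\frac{Jm}NP^1+\frac{k_0}NP^s+(1-\pi)P^c. \tag{A.7}$$

Under $\pi P^s+(1-\pi)P^c$, asset $i$ is independent of the others, $y_i$ is sufficient for $\xi_i$, and $(\xi_i,y_i)$ has the reference law. Let $h$ be any integrable function of $X$, of $(\xi_l)_{l\ne i}$, and of independent randomness such as the index returns. Then $he_i$ has mean zero under this mixture. Subtracting from (A.7) gives

$$E[he_i]=\frac{Jm}N\big(E^1[he_i]-E^s[he_i]\big). \tag{A.8}$$

Again by symmetry, $P^0$ is unchanged if $\xi_i$ is drawn from the empirical distribution $F_J$ of $A_1,\dots,A_J$. In this version, and with the $A_j$ included among the variables, the density of $P^0$ relative to $P^s$ is $F_J(\{\xi_i\})/F(\{\xi_i\})$. This density is bounded, and its variance is $\sum_a(1-F(\{a\}))/J$, summed over the support of $F$. Hence, for the laws of $(X,\xi)$,

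$$P^0\le CP^s,\qquad\chi^2(P^0\,\|\,P^s)\le C/J. \tag{A.9}$$

It remains to compare $P^1$ with $P^0$. We use a second description of the types of the assets $l\ne i$.

**The pool.** Let $0<p<1$ satisfy $m/p\ll k$, and condition on $A_1,\dots,A_J$. Put each asset $l\ne i$ in a *pool* with probability $m/(pN)$. A pool asset has $\xi_l=A_1$ and an independent Bernoulli$(p)$ indicator $x_l$. It belongs to industry 1 if $x_l=1$ and is stand-alone otherwise.

Outside the pool, industry 1 has probability zero, and the outcome "stand-alone with $\xi_l=A_1$" has unconditional probability

$$\frac{k_0F(\{A_1\})}N-\frac{(1-p)m}{pN}.$$

This is nonnegative for large $N$. All other outcomes keep their probabilities. The construction reproduces the model exactly, and the vector $\xi$ does not depend on the $x_l$. Hiding one group among ungrouped items is the idea used by Kothari, Vempala, Wein and Xu (2023) for planted colorings.

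**Lemma A1:** *Assume the hypotheses of Proposition 3 and $T\le k\log^2N$. Let $U(X,\xi,i)\in[0,1]$ be computable in randomized polynomial time, and let $i$ be uniform on $\{1,\dots,N\}$. Then $E^1U-E^0U\to0$.*

**Proof:** Steps 2 and 3 use the Gaussianization, cloning and rotation devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Amplifying a weak test through subgraphs follows an idea of Hirahara and Shimizu (2024). We also use two bounds on total variation distance.

- For $r$ draws from an urn with $n$ balls of two colors, sampling with and without replacement differ by at most $4r/n$ (Diaconis and Freedman, 1980).
- For $T\le n-4$, the first $T$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ differ from $N(0,I_T)$ by at most $2(T+3)/(n-T-3)$ (Diaconis and Freedman, 1987).

Suppose that the lemma fails. After replacing $U$ by $1-U$ if needed, $E^1U-E^0U\ge\delta>0$ for infinitely many $N$. We treat $U$ as the acceptance probability of a test and use it to find a planted clique.

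*Step 1: parameters.* Let $q=\max(\sqrt T,m)$. The hypotheses give $\epsilon\in(0,1)$ with $\rho q\le N^{-\epsilon}$ and $mq\le kN^{-\epsilon}$ for large $N$. Put

$$n=\lceil q^2N^\epsilon\rceil,\qquad\gamma=\tfrac12-\tfrac\epsilon{16},\qquad\kappa=\lfloor n^\gamma\rfloor,\qquad p=\kappa/n .$$

Then $N^\epsilon\le n\le N^4$, so $\kappa\ge qN^{\epsilon/4}/2$ and $p\ge1/(3qN^{3\epsilon/4})$. Consequently,

$$T\ll n,\qquad m\ll\kappa,\qquad\rho\ll p,\qquad m/p\ll k. \tag{A.10}$$

Take a graph on $n$ vertices with a planted $\kappa$-clique, and let $x_a$ indicate that vertex $a$ is in the clique. Let $K=\lceil\log^2n\rceil$. Fix disjoint vertex sets $V_0$, of size $n_1=\lceil n/\log n\rceil$, and $V_1,\dots,V_K$, each of size $\lceil2m/p\rceil$. By (A.10), their union $W$ has size $o(n)$. So $(x_a)_{a\in W}$ is within $o(1)$ of an iid Bernoulli$(p)$ sequence. Until Step 5, suppose that it is exactly iid.

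Let $\ell$ be the number of clique vertices in $V_0$. We have $\ell\ge pn_1/2$ except with probability $O(n^{-3})$. Suppose for now that $\ell$ is known. Fix a vertex $a_0\notin W$ and a value of $x_{a_0}$, which we aim to determine.

*Step 2: from edges to normal variables.* Let $\theta=1/(20\sqrt{\log n})$, and let $\varphi$ be the standard normal density. Replace a present edge by a draw from $N(\theta,1)$. Replace an absent edge by a draw from the density proportional to

$$\big(2\varphi(z)-\varphi(z-\theta)\big)\,1\{|z|\le10\sqrt{\log n}\}.$$

On this interval $\varphi(z-\theta)\le e^{1/2}\varphi(z)$. So the function is nonnegative, and rejection sampling from $\varphi$ succeeds within $n$ attempts except with exponentially small probability. Both normal laws put mass $O(n^{-10})$ outside the interval. A fair random edge is therefore mapped to $N(0,1)$, up to $O(n^{-10})$ in total variation.

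Apply this map to the pairs between $V_0$ and each $a\in V_1\cup\dots\cup V_K\cup\{a_0\}$. Up to a total error $O(n^{-8})$, and given the indicators, we obtain independent rows $r_a\sim N(x_a\nu,I_{n_1})$. Here $\nu=\theta(x_b)_{b\in V_0}$, so $\|\nu\|^2=\theta^2\ell$.

*Step 3: from rows to industry shocks.* For each row, draw iid standard normal vectors $\zeta_1,\dots,\zeta_K$ with average $\bar\zeta$. Given the indicators, the vectors $r_a/\sqrt K+\zeta_b-\bar\zeta$, for $b\le K$, are iid $N(x_a\nu/\sqrt K,I)$. Trial $b$ uses the $b$th copies of the rows in $V_b\cup\{a_0\}$.

By (A.10), $\omega^2=\rho n_1K/(\theta^2\ell)$ is at most one for large $N$. Multiply each copy by $\omega$ and add independent $N(0,(1-\omega^2)I)$ noise. The common signal now has norm $\sqrt{\rho n_1}$. Apply one fresh uniformly random rotation to all the rows of the trial, and keep the first $T$ coordinates. The rows become

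$$x_a\sqrt\rho\,g+z_a .$$

The $z_a$ are iid $N(0,I_T)$. The vector $g$ is independent of them and of the indicators, and it is within $o(1)$ of $N(0,I_T)$ because $T=o(n_1)$.

*Step 4: from shocks to a market.* In each trial, draw afresh a uniform $i$, the $A_j$, the pool with parameter $p$, and the types and data of all assets outside the pool other than $i$. Give asset $i$ the value $\xi_i=A_1$, and use row $a_0$ as its residual series. Give each pool asset the value $A_1$, and use the next unused row of $V_b$ as its residual series. The pool has expected size at most $m/p$, so the rows run out with probability $o(1)$. In that case, let the trial reject.

None of this requires knowing the $x_a$. The resulting $(X,\xi)$ has law within $o(1)$ of $P^1$ if $x_{a_0}=1$, and of $P^0$ if $x_{a_0}=0$. Run the test on it.

Given the indicators on $V_0\cup\{a_0\}$, and apart from the error in Step 2, the $K$ trials are independent. Their acceptance probabilities in the two cases differ by at least $\delta-o(1)$. By Hoeffding's inequality, comparing the number of acceptances with a suitable integer determines $x_{a_0}$ with error probability at most $e^{-\delta^2K/8}+O(n^{-3})=O(n^{-3})$.

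*Step 5: finding the clique.* Consider the error probability conditional on $(x_a)_{a\in W}$ and $x_{a_0}$. It depends neither on the choice of $a_0$ nor on how these indicators were drawn. By Markov's inequality, it is at most $n^{-2}$ for both values of $x_{a_0}$, with probability $1-O(1/n)$ under the iid law. The same then holds with probability $1-o(1)$ under the true law.

A union bound shows that, with probability $1-o(1)$, all vertices outside $W$ are classified correctly, and at least $\kappa/2$ of them are in the clique. The remaining clique vertices are their common neighbors in $W$, except with probability at most $n2^{-\kappa/2}$.

Finally, the algorithm can try every $N\le n^{1/\epsilon}$, every $\ell\le n_1$ and every threshold up to $K$, checking each time whether the output is a $\kappa$-clique. It runs in polynomial time and succeeds with probability $1-o(1)$ for infinitely many $n$. This contradicts the conjecture. □

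**Proof of Proposition 3:** Along the $N$ with $T>k\log^2N$, Proposition 1 and (A.4) give $\|\alpha-\tilde\alpha\|=o_p(1)$, and (6) is immediate. So assume $T\le k\log^2N$.

Let $v=w/\|w\|$, and put

$$\Gamma=v^\top(\alpha-\tilde\alpha)=\frac1{\sqrt k}\sum_iv_ie_i,\qquad\Gamma_i=\Gamma-\frac{v_ie_i}{\sqrt k}.$$

Write $[x]_L$ for $x$ clipped to $[-L,L]$. Fix $L>0$, and let $h_i=[\sqrt k\,v_i]_L\,[\Gamma_i]_1$. We have

$$\big|[\Gamma]_1-[\Gamma_i]_1\big|\le\frac{2M|v_i|}{\sqrt k},\qquad\big|\sqrt k\,v_i-[\sqrt k\,v_i]_L\big|\le\frac{kv_i^2}L .$$

Since $\sum_iv_i^2\le1$, these imply

$$E\big[\Gamma\,[\Gamma]_1\big]\le\frac1k\sum_iE[h_ie_i]+\frac{4M^2}k+\frac{2M}L. \tag{A.11}$$

The variable $h_i$ is a function of the data, of $(\xi_l)_{l\ne i}$ and of the rule's own randomness. By (A.8), the first term on the right of (A.11) equals $Jm/k\le1$ times the average over $i$ of $E^1[h_ie_i]-E^s[h_ie_i]$.

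The product $h_ie_i$ is bounded by $2ML$. It can be computed from $(X,\xi,i)$ in polynomial time, by simulating the index and running the rule. So the average of $E^1[h_ie_i]-E^0[h_ie_i]$ tends to zero by Lemma A1. The average of $E^0[h_ie_i]-E^s[h_ie_i]$ tends to zero by (A.9).

Letting $N\to\infty$ and then $L\to\infty$ gives $E\min(|\Gamma|,\Gamma^2)\to0$, which is (6). Hence $|v^\top\alpha|\le\|\tilde\alpha\|+o_p(1)=\sqrt\Lambda+o_p(1)$, and (7) follows from (A.2). Attainment is part of Proposition 1. □

**Proof of Proposition 4:** We use Theorem 2.2 of Schramm and Wein (2022). Suppose that $Y=B+Z$, where $Z$ has iid standard normal entries independent of the random array $B$, and that $x$ is a function of $B$. Then every polynomial $h$ of degree at most $D$ satisfies

$$(E[h(Y)x])^2\le E[h(Y)^2]\sum_{|a|\le D}\frac{c_a^2}{a!}. \tag{A.12}$$

Here $a$ runs over multisets of entries, and $c_a$ is the joint cumulant of $x$ and the entries of $B$ listed in $a$. We apply it after conditioning on latent variables, a device also used by Even, Giraud and Verzelen (2025).

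Fix $i$, and put $h=w_i$, $H^2=E[h^2]\log N/\pi$ and $\vartheta=(D+1)^6\rho\sqrt T$. By (A.7) and (A.9), each of $E^1h^2$, $E^sh^2$ and $E^0h^2$ is at most $CH^2$, and

$$|E^0[he_i]-E^s[he_i]|\le CH/\sqrt J .$$

We claim that

$$|E^1[he_i]-E^0[he_i]|\le CH(\vartheta+\sqrt\rho). \tag{A.13}$$

The event $\rho G_1^2>1$ has probability at most $\rho$, so it contributes at most $CH\sqrt\rho$. Let $\mathcal E$ be its complement.

Use the pool with $p=1/m$, which (2) permits. Add asset $i$ to the pool, so that the law is $P^*=pP^1+(1-p)P^0$. Then

$$p(1-p)\big(E^1[he_i1_{\mathcal E}]-E^0[he_i1_{\mathcal E}]\big)=E^*[he_i(x_i-p)1_{\mathcal E}]. \tag{A.14}$$

After an orthogonal change of the time coordinates, the data of a pool asset $l$ are

$$y_l=\tau A_1+\sqrt\rho\,x_lG_1+z_l,\qquad Y_{lt}=\sqrt\rho\,x_lg_t+z_{lt},\quad t\le T-1,$$

with all the normal variables independent. The demeaned data are linear in $Y$.

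Let $\mathcal G$ be generated by the index returns, $\xi$, $y$, $G_1$, the pool, and the data of all assets outside the pool. Given $\mathcal G$, the weight $h$ is a polynomial of degree at most $D$ in $Y$. The $x_l$ are independent Bernoulli variables with means

$$p_l=\frac{pL_l}{1-p+pL_l},\qquad L_l=\exp\Big(\sqrt\rho\,G_1(y_l-\tau A_1)-\frac{\rho G_1^2}2\Big).$$

Given $A_1$, $G_1$ and the pool, the $p_l$ are independent with mean $p$. The variable $y_l$ has density $1-p+pL_l$ relative to $N(\tau A_1,1)$, and $p_l-p=p(1-p)(L_l-1)/(1-p+pL_l)$. So on $\mathcal E$, the conditional variance of $p_l$ is at most

$$p^2\big(e^{\rho G_1^2}-1\big)\le2p^2\rho G_1^2,$$

and its conditional second moment is at most $3p^2$. In particular, replacing $x_i-p$ by $x_i-p_i$ in (A.14) changes the right side by at most $CHp\sqrt\rho$.

Now apply (A.12) given $\mathcal G$, with $x=x_i-p_i$ and $B_{lt}=\sqrt\rho\,x_lg_t$. The empty multiset has $c_a=0$. By the symmetry of each $g_t$, $c_a=0$ unless every period occurs an even number of times in $a$.

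Let $|a|=d\ge2$, and let $V$ be the set of assets other than $i$ that occur in $a$. The cumulant is unchanged if we use $x_i$ in place of $x$. In the moment formula for a cumulant of $d+1$ variables, the coefficients have absolute values summing to at most $(d+1)^{d+1}$. Each product of moments is at most $(\rho d)^{d/2}p_i\prod_{l\in V}p_l$ in absolute value. Hence

$$|c_a|\le(d+1)^{2d}\rho^{d/2}\,p_i\prod_{l\in V}p_l .$$

For given $V$ and $d$, a contributing multiset uses at most $d/2$ periods and $d+1$ assets. There are therefore at most $T^{d/2}(d+1)^{2d}$ of them. For large $N$, it follows that

$$\sum_{|a|\le D}c_a^2\le p_i^2\prod_{l\ne i}(1+p_l^2)\sum_{d\ge2}\vartheta^d\le2\vartheta^2p_i^2\prod_{l\ne i}(1+p_l^2),$$

where the products run over the pool. Each asset enters the pool with probability $m^2/N$. So the expectation of the last expression on $\mathcal E$ is at most

$$6\vartheta^2p^2(1+3p^2m^2/N)^N\le6e^3\vartheta^2p^2 .$$

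Since $e_i$ is bounded and $\mathcal G$-measurable, the Cauchy–Schwarz inequality gives $|E^*[he_i(x_i-p_i)1_{\mathcal E}]|\le CHp\vartheta$. Dividing (A.14) by $p(1-p)$ proves (A.13).

By (A.8), we now have $|E[w_ie_i]|\le r\sqrt{\pi Ew_i^2}$, where $r=C\sqrt{\log N}\,(\vartheta+\sqrt\rho+J^{-1/2})\ll1$. Summing over $i$ gives

$$|E[w^\top(\alpha-\tilde\alpha)]|\le\frac r{\sqrt N}\sum_i\sqrt{Ew_i^2}\le r\sqrt{E\|w\|^2}.$$

With (A.4), this yields $|E[w^\top\alpha]|\le(\sqrt\Lambda+o(1))\sqrt{E\|w\|^2}$. Because $E[w^\top\Sigma w]\ge E(w^\top\beta)^2+E\|w\|^2$, the bound on $\overline{SR}_w$ follows as in (A.2). The sort attains it by the $L^1$ form of (A.5). □

**Proof of Proposition 5:** The positive statements follow from Proposition 1 when $T\gg k$, and from Proposition 2 otherwise.

In both negative statements $T\ll k$, so $\Lambda\to0$. By passing to subsequences, it suffices to treat three cases. If $T\rho^2\ll1$, Proposition 3 covers polynomial-time rules. The other two cases cover all rules.

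Suppose that $T\rho^2m\ll1$. Condition on the types and on $\xi$, and let industry 1 have $r$ members other than $i$. Under $P^1$, $\varepsilon_{it}$ has variance $1+\rho$, and its conditional variance given the other residuals is $1+\rho/(1+\rho r)$. Under $P^0$, it is an independent standard normal. The Kullback–Leibler divergence per period is

$$\frac12\Big[\rho-\log\Big(1+\frac\rho{1+\rho r}\Big)\Big]\le\frac{\rho^2(r+1)}2 .$$

As $Er\le m$, the total variation distance between $P^1$ and $P^0$ tends to zero. So the conclusion of Lemma A1 holds for every test, with no conjecture, and the proof of Proposition 3 applies to every rule.

Suppose that $T\ll k/m$. Reveal the types and all the $g_{jt}$ to the investor. Call each industry and each stand-alone asset a group. The values of $\xi$ are independent across groups, and a group of size $r$ is observed with signal-to-noise ratio $Tr/k$. By (A.3), the posterior mean of $\alpha$ has expected squared norm at most

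$$\frac{CT}{k^2}\,E\Big[\sum_{\rm groups}r^2\Big]\le\frac{CTm}k\to0 .$$

On (A.1), the posterior covariance matrix of $\alpha$ has norm at most $Cm/k\to0$. Hence $w^\top\alpha/\|w\|=o_p(1)$ for every rule, and (A.2) completes the proof. □

**Proof of Corollary 1:** The conditions of Propositions 2(a) and 3 hold, and $\Lambda\to\Lambda_F(\eta)$ by bounded convergence. We have $\Lambda_F(\eta)<\Delta$ because the posterior of $\xi$ is nondegenerate. Proposition 1 gives $\Lambda_F(\eta)\ge\Delta^2/(\Delta+\eta)$.

For the infimum, put $\tau=\eta^{-1/2}$ and write

$$\Lambda_F(\eta)=\int\frac{\big(\int\xi\,\varphi(y-\tau\xi)\,dF\big)^2}{\int\varphi(y-\tau\xi)\,dF}\,dy .$$

Let $F$ run through centered and rescaled binomial laws with variance $\Delta$ that converge to $N(0,\Delta)$. The integrand converges pointwise. It is bounded by $\int\xi^2\varphi(y-\tau\xi)\,dF$, which also converges pointwise and has integral $\Delta$ along the sequence and in the limit. By the generalized dominated convergence theorem, $\Lambda_F(\eta)$ tends to its Gaussian value, $\Delta^2/(\Delta+\eta)$. □

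**Proof of Corollary 2:** (a) Let $v_i=\sqrt{\Delta/k}\,\mathrm{sign}(y_i)\,1\{|y_i|>\sqrt{2\log(N/k)}\}$. The expected number of correctly priced assets selected is $O(k/\sqrt{\log(N/k)})=o(k)$. Each mispriced asset is selected with the right sign with probability $1-o(1)$. So $E\|v-\alpha\|^2\to0$, and (A.6) applies.

(b) Here $T=O(k\log N)$, so $T\rho^2\ll1$. By symmetry, $\Lambda=E[\xi\psi]/\pi=\sqrt\Delta\,E\psi(t_*+z)$. Bayes' formula gives, for each fixed $z$,

$$|\psi(t_*+z)|\le\sqrt\Delta\,\frac\pi{1-\pi}\,e^{t_*^2/2+t_*|z|}\to0 .$$

Since $\psi$ is bounded, $\Lambda\to0$, and Proposition 3 applies.

(c) This is Proposition 2(a). □
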